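# A smoothing algorithm with a dimension-free log log iteration bound for pseudomonotone circular cone complementarity problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast convergence of smoothing algorithms is usually proved only asymptotically. We prove a global and explicit version for the complementarity problem over a product of $r$ circular cones. We construct two smoothing functions with exactly complementary values, and an algorithm that solves one linear system per iteration and sometimes calls a restoration procedure. For a solvable pseudomonotone problem the iterates converge to a solution. If the Jacobian is Lipschitz and an error bound holds on an explicit bounded set, the convergence is quadratic. The residual is then reduced by a factor $\varepsilon$ in $O(r(\log\Gamma+\log\log(1/\varepsilon)))$ iterations, plus a term logarithmic in the Lipschitz constant and the initial residual. The condition number $\Gamma$ involves neither the dimension nor the spectral values of the solution, and solutions may be nonisolated and degenerate. The restorations take $O(\Gamma)$ projection steps per iteration on average. For monotone mappings, given $\Gamma$ and a smallness condition on the initial residual that is void in the affine case, they can be replaced by Newton steps. The whole run then needs $O(r^{3/2}(\log\Gamma+\log\log(1/\varepsilon)))$ linear systems.

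**Keywords:** circular cone complementarity problem; smoothing function; error bound; quadratic convergence; complexity

**MSC 2020:** 90C33, 65K15, 90C60

## 1. Introduction

For $n\ge2$ and $\theta\in(0,\pi/2)$, the *second-order cone* and the *circular cone* are the sets
$$\mathbb K^n=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1};\ \|\bar x\|\le x_1\},\qquad \mathbb C^n_\theta=\{(x_1,\bar x);\ \|\bar x\|\le x_1\tan\theta\}.$$
Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$, and let $F\colon\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We consider the problem
$$x\in K,\quad y\in K^*,\quad\langle x,y\rangle=0,\quad y=F(x).\tag{1.1}$$
It is called a circular cone complementarity problem (CCCP) when $K$ is a product of $r\ge1$ circular cones. Let $S$ be the set of solutions $x$, let $P$ be the projection onto $K$, and define the residual
$$\delta(x):=\|x-P(x-F(x))\|.$$

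Smoothing algorithms apply Newton steps to a smooth approximation of (1.1). Their classical analysis assumes nonsingular generalized Jacobians [17], [8], [9]. For one circular cone and monotone $F$ with locally Lipschitz Jacobian, Tang and Chen [18, Theorem 7.1] obtained local convergence of order $2-t$ under two other assumptions. The first is an error bound that forces the solution to be unique. The second bounds the inverse Newton matrices by a multiple of the residual to the power $-t$, where $t\in[0,1)$.

Several methods work under the weaker error bound $\operatorname{dist}(x,S)\le\kappa\delta(x)$ or an analogue of it. Yamashita and Fukushima [20] treated smooth equations by the Levenberg–Marquardt method. Liu and Liu [14] applied that method over symmetric cones, with a Lipschitz assumption on the Jacobian. Dan, Yamashita and Fukushima [4] treated degenerate monotone problems over the orthant by identifying indices. Charisopoulos and Davis [2] combined superlinear steps with a first-order fallback for sharp semismooth problems. Lee and Wright [13] proved quadratic convergence for generalized equations, but each of their steps approximately solves a linearized generalized equation, which here is another cone complementarity problem. Bao, Ding, Feng and Li [1] obtained quadratic convergence for semidefinite programs by Gauss–Newton steps on strata. They assume second-order sufficiency, the strict Robinson condition and a suitable eigenvalue threshold.

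These results do not give a uniform $\log\log(1/\varepsilon)$ bound on the number of linear systems. The constants in a local analysis based on semismoothness or identification deteriorate as a nonzero spectral value of the solution tends to zero. Global bounds for path-following methods avoid this dependence but contain a factor $\log(1/\varepsilon)$; see [16] and, for a smoothing method, [3]. A doubly logarithmic bound is known for the trust-region subproblem [21].

We propose a new smoothing algorithm and prove the following for $S\ne\emptyset$.

1. If $F$ is pseudomonotone, the iterates converge to a solution. If moreover $F'$ is locally Lipschitz and the error bound holds near the limit, the convergence is Q-quadratic (Theorems 6.1 and 7.1). Compared with [18], the second assumption is removed, while the first assumption and monotonicity are weakened.

2. Suppose also that, on an explicit bounded set, $\|F'\|\le M$, $F'$ is $L$-Lipschitz, and the error bound holds with constant $\kappa$. For the CCCP, scaled as in Section 2, the residual falls from $\delta_0$ to $\varepsilon\delta_0$ within
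$$O\big(r\log\Gamma+r\log\log(1/\varepsilon)+\log^+(L\delta_0)\big)$$
iterations (Theorem 7.2). Here $\Gamma$ is an absolute multiple of $r(1+M)^2(1+\kappa)^2$, and the implied constant is absolute. The algorithm need not know $M$, $L$ or $\kappa$. An iteration costs one linear system and, on average, $O(\kappa^2(1+M)^2)$ extragradient steps.

3. If in addition $F$ is monotone, $\Gamma$ is supplied as a parameter and $L\Gamma^5\delta_0\le1$, then no extragradient steps are needed. The total number of linear systems is $O(r^{3/2}(\log\Gamma+\log\log(1/\varepsilon)))$ (Theorem 7.3).

Statements 2 and 3 are the main results. Statements 1 and 2 extend to every closed convex cone definable in an o-minimal structure, including the exponential and power cones. In that generality the constants depend on the cone and the smoothing is not explicit.

Our trial step uses the least-squares estimate of [20] and the idea of working on a stratum [4], [1]. Accepting a fast step or else falling back is a standard safeguard, used for example in [2]. Charging slow progress to finitely many events is inspired by Vavasis and Ye [19]. Here the events are the passages of the trust radius through the spectral values of the limit point.

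Section 2 collects known facts. Sections 3 and 4 introduce the smoothing functions and analyze one step. Section 5 states the algorithm, Sections 6 and 7 analyze it, and Section 8 gives examples. Norms are Euclidean or induced by the Euclidean norm, and $\mathbb B(z,R)$ is a closed ball. We write $\log=\log_2$ and $\log^+t=\log\max\{1,t\}$.

## 2. Preliminaries

Define the *complementarity set*
$$\mathcal C:=\{(x,y)\in K\times K^*;\ \langle x,y\rangle=0\}=\{(x,y);\ x=P(x-y)\}.$$
For $w=x-F(x)$, the point $(P(w),P(w)-w)\in\mathcal C$ is at distance $\sqrt2\,\delta(x)$ from $(x,F(x))$. Since $P$ is nonexpansive, we obtain
$$2^{-1/2}\operatorname{dist}((x,F(x)),\mathcal C)\le\delta(x)\le3\operatorname{dist}((x,F(x)),\mathcal C).\tag{2.1}$$
For $x\in K$ and $y\in K^*$, the projection inequality gives $\|x-P(x-y)\|^2\le\langle y,x-P(x-y)\rangle\le\langle x,y\rangle$. Hence
$$\delta(x)\le\|F(x)-y\|+\sqrt{\langle x,y\rangle}\qquad(x\in K,\ y\in K^*).\tag{2.2}$$
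We also use the standard inequalities [6, Section 10.3]
$$\alpha\delta(x)\le\|x-P(x-\alpha F(x))\|\le\delta(x)\qquad(x\in K,\ 0<\alpha\le1).\tag{2.3}$$

The mapping $F$ is *pseudomonotone* on $K$ if, for $x,x'\in K$, the inequality $\langle F(x),x'-x\rangle\ge0$ implies $\langle F(x'),x'-x\rangle\ge0$. Monotone mappings are pseudomonotone. We need only the consequence
$$\langle F(x),x-\hat x\rangle\ge0\qquad(x\in K,\ \hat x\in S).\tag{2.4}$$

The matrix $A=\operatorname{diag}(\tan\theta,I_{n-1})$ maps $\mathbb C^n_\theta$ onto $\mathbb K^n$ [22, Theorem 2.1]. Applied blockwise, the substitution $(x,y)\mapsto(Ax,A^{-1}y)$ turns a CCCP into problem (1.1) over a product of second-order cones, with the mapping $x\mapsto A^{-1}F(A^{-1}x)$. It preserves monotonicity and pseudomonotonicity. By (2.1) it also preserves error bounds. The constants $M,L,\kappa$ grow by at most an absolute factor times $\max\{\|A\|,\|A^{-1}\|\}^3$. *From now on a CCCP is taken in this scaled form.*

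Every $w\in\mathbb R\times\mathbb R^{n-1}$ has the spectral decomposition $w=\lambda_1\xi_1+\lambda_2\xi_2$, where
$$\lambda_i(w)=w_1+(-1)^i\|\bar w\|,\qquad\xi_i(w)=\tfrac12(1,(-1)^i\omega).$$
Here $\omega=\bar w/\|\bar w\|$, or any unit vector if $\bar w=0$. The vectors $\xi_1,\xi_2\in\mathbb K^n$ are orthogonal with $\|\xi_i\|^2=1/2$. The projection of $w$ onto $\mathbb K^n$ is $\sum_i\max\{\lambda_i,0\}\xi_i$; see [8].

For a product $K$ of $r$ second-order cones, let $B(x)$ be the sum over the blocks of $-\ln(\lambda_1\lambda_2)$. Blockwise, $\nabla B=-2\sum_i\lambda_i^{-1}\xi_i$. This is a logarithmically homogeneous self-concordant barrier with parameter $\nu=2r$. Write $|h|_x=\langle\nabla^2B(x)h,h\rangle^{1/2}$, and let $|\cdot|_x^*$ be the dual norm.

**Lemma 2.1** ([16, Chapter 2]). *For $x\in\operatorname{int}K$ the following hold.*

(a) *$\langle\nabla B(x),x\rangle=-\nu$ and $|x|_x=|\nabla B(x)|^*_x=\sqrt\nu$.*

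(b) *If $|g|_x^*\le1$, then $-\nabla B(x)+g\in K^*$.*

(c) *If $s=|h|_x<1$, then $x+h\in\operatorname{int}K$ and*
$$|\nabla B(x+h)-\nabla B(x)-\nabla^2B(x)h|^*_{x+h}\le s^2/(1-s)^2.$$

The next lemma is needed only for cones other than circular ones. "Definable" refers to a fixed o-minimal expansion of the real field [5], and $\operatorname{dist}(u,\emptyset)=\infty$.

**Lemma 2.2** ($\Lambda_2$-regular stratification; [12, Theorem 3], see also [7] and [10, Theorem 2.6]). *A closed definable set has a finite partition into strata $\mathcal M_1,\dots,\mathcal M_m$ with the following properties, for some $C\ge1$.*

(a) *Each $\operatorname{cl}\mathcal M_i\setminus\mathcal M_i$ is a union of strata of smaller dimension.*

(b) *For each $i$ there are an open set $U_i\subset\mathbb R^{\dim\mathcal M_i}$, a $C^2$ bijection $\psi_i\colon U_i\to\mathcal M_i$, and a linear map $\pi_i$ with $\|\pi_i\|\le1$ and $\pi_i\circ\psi_i=\mathrm{id}$, such that*
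$$\|\psi_i'(u)\|\le C,\qquad\|\psi_i''(u)\|\le C/\operatorname{dist}(u,\partial U_i)\qquad(u\in U_i).$$

## 3. Smoothing functions for the CCCP

We first state the property that the smoothing must have.

**Definition 3.1.** Let $m\ge1$ be an integer and $c\ge2$. An *$(m,c)$-smoothing* of $K$ assigns to each $\mu>0$ and $z\in\mathbb R^{2n}$ a map $\Psi=\Psi_{\mu,z}=(p,q)\colon\mathbb R^{2n}\to\mathcal C$ that is differentiable at $z$. It also assigns to each $z^*\in\mathcal C$ a set $\Sigma(z^*)$ of at most $m$ positive numbers, called its *scales*. We require that whenever
$$0<a\le\mu/c,\quad b\ge c\mu,\quad\Sigma(z^*)\cap(a,b)=\emptyset,\quad\|z-z^*\|\le\mu/c,\tag{3.1}$$
the map $\Psi$ is differentiable on $\mathbb B(z^*,\mu/c)$ and, for $v,v'$ in this ball,
$$\|\Psi'(v)\|\le c,\qquad\|\Psi'(v)-\Psi'(v')\|\le\frac cb\|v-v'\|,\qquad\|\Psi(z^*)-z^*\|\le c\sqrt m\,a.\tag{3.2}$$

For $K=\mathbb K^n$ we use the $C^1$ function
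$$\varphi(t)=\begin{cases}0,&t\le1,\\ t(t-1)^2(5-2t),&1\le t\le2,\\ t,&t\ge2.\end{cases}$$
With $w=x-y$, define
$$p_\mu(x,y)=\sum_{i=1}^2\mu\varphi\Big(\frac{\lambda_i(w)}\mu\Big)\xi_i(w),\qquad q_\mu(x,y)=\sum_{i=1}^2\mu\varphi\Big(\frac{-\lambda_i(w)}\mu\Big)\xi_i(w).\tag{3.3}$$
These functions approximate $P(w)$ and $P(-w)$ within $2\mu$, and $q_\mu(x,y)=p_\mu(y,x)$.

**Theorem 3.1.** *The functions (3.3) are continuously differentiable, and $\Psi_{\mu,z}:=(p_\mu,q_\mu)$ is a $(2,40)$-smoothing of $\mathbb K^n$ for every $n\ge2$.*

*Proof.* The spectral function of a $C^1$ function is $C^1$ [8, Proposition 5.2]. Since $\varphi\ge0$ and $\varphi(t)\varphi(-t)=0$, the values of $\Psi$ lie in $\mathcal C$.

For $z^*=(x^*,y^*)\in\mathcal C$ put $w^*=x^*-y^*$. Let $\Sigma(z^*)$ consist of the nonzero numbers $|\lambda_i(w^*)|$. Assume (3.1) with $c=40$. For $(x,y)\in\mathbb B(z^*,\mu/40)$ we have $|\lambda_i(w)-\lambda_i(w^*)|\le\mu/20$. Thus $|\lambda_i(w)|<\mu$ if $|\lambda_i(w^*)|\le a$. Otherwise $|\lambda_i(w^*)|\ge b$, and then $\lambda_i(w)$ has the same sign and modulus greater than $2\mu$. On the ball, therefore,
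$$p_\mu(x,y)=\sum_{i:\ \lambda_i(w^*)\ge b}\lambda_i(w)\xi_i(w),\qquad q_\mu(x,y)=-\sum_{i:\ \lambda_i(w^*)\le-b}\lambda_i(w)\xi_i(w).$$
As $x^*=P(w^*)$ and $y^*=P(-w^*)$, this gives $\|\Psi(z^*)-z^*\|\le a$.

On the ball, $p_\mu(x,y)=g(w)$, where $g$ is $0$, the identity, or
$$g(w)=\lambda_2(w)\xi_2(w)=\tfrac12w+\tfrac12(s,w_1\omega),\qquad s:=\|\bar w\|.$$
In the last case $\lambda_2(w^*)\ge b$ and $\lambda_1(w^*)\le a$. Hence $2s\ge b-a-\mu/10\ge2b/3$ and $-s<w_1<s+\mu\le2s$. As functions of $\bar w$,
$$\|s'\|=1,\qquad\|s''\|\le1/s,\qquad\|\omega'\|\le1/s,\qquad\|\omega''\|\le3/s^2.$$
It follows that $\|g'\|\le2$ and
$$\|g''\|\le\frac12\Big(\frac1s+\frac2s+\frac{3|w_1|}{s^2}\Big)\le\frac9{2s}\le\frac{14}b.$$
The bounds $2$ and $14/b$ are trivial in the other two cases, and they hold for $q_\mu$ by symmetry. The map $(x,y)\mapsto x-y$ has norm $\sqrt2$. So $\|\Psi'\|\le4$ and $\|\Psi''\|\le28\sqrt2/b\le40/b$. □

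**Theorem 3.2.** *If $K_i$ has an $(m_i,c_i)$-smoothing for $i=1,\dots,r$, then $K_1\times\dots\times K_r$ has a $(\sum m_i,\max c_i)$-smoothing. In particular, for the CCCP we may take $m=2r$ and $c=40$.*

*Proof.* Apply the smoothings blockwise with the same $\mu$, and take the union of the sets of scales. Condition (3.1) for the product implies (3.1) for each block. The derivative is block diagonal, which gives the first two bounds in (3.2). The third follows from $\sum c_i^2m_ia^2\le c^2ma^2$. □

**Theorem 3.3.** *Every definable closed convex cone has an $(m,c)$-smoothing for some $m$ and $c$.*

*Proof.* Apply Lemma 2.2 to $\mathcal C$ and put $c=4C^2$. Given $(\mu,z)$, choose a stratum $\mathcal M$ of least dimension among those with $\operatorname{dist}(z,\mathcal M)\le\mu$, and let $U,\psi,\pi$ be its data. Set $\Psi(v)=\psi(\pi v)$ if $\pi v\in U$, and $\Psi(v)=0$ otherwise. If no such stratum exists, or if $\pi z\notin U$, set $\Psi\equiv0$. Let $\Sigma(z^*)$ consist of the nonzero numbers $\operatorname{dist}(z^*,\mathcal M_i)$.

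Assume (3.1). The stratum containing $z^*$ is within $\mu$ of $z$, so $\mathcal M$ exists. Its distance from $z^*$ is at most $\mu+\mu/c<b$, hence at most $a$. Each stratum of smaller dimension is at distance greater than $\mu-\mu/c\ge a$ from $z^*$, hence at distance at least $b$. Therefore a point $\hat z$ of $\operatorname{cl}\mathcal M$ nearest to $z^*$ belongs to $\mathcal M$, and $\|\hat z-z^*\|\le a$.

Put $d=\operatorname{dist}(\pi\hat z,\partial U)$. If $d<\infty$, then $\psi$ is $C$-Lipschitz along the segment from $\pi\hat z$ to a nearest point of $\partial U$, and so it has a limit at that point. The image of this limit under $\pi$ is not in $U$, so the limit lies in $\operatorname{cl}\mathcal M\setminus\mathcal M$. Thus $b\le a+Cd$. In all cases $d\ge b/(2C)$.

For $v\in\mathbb B(z^*,\mu/c)$ we have $\|\pi v-\pi\hat z\|\le2\mu/c\le2b/c^2\le b/(4C)$. So $\pi v\in U$ and $\operatorname{dist}(\pi v,\partial U)\ge b/(4C)$. In particular $\pi z\in U$. Hence $\|\Psi'(v)\|\le C$, $\|\Psi''(v)\|\le4C^2/b$ and $\|\Psi(z^*)-z^*\|\le(C+1)a$. □

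## 4. Smooth reformulation of the CCCP

Fix an $(m,c)$-smoothing of $K$. For $\Psi_{\mu,z}=(p,q)$ define
$$H(v):=F(p(v))-q(v).$$
Since $(p(v),q(v))\in\mathcal C$, inequality (2.2) gives
$$\delta(p(v))\le\|H(v)\|.\tag{4.1}$$
So every zero of $H$ yields an exact solution, even though $\mu>0$. With $J=H'(z)$ and a damping parameter $\rho>0$, the *trial point* $\tilde x$ is defined by
$$h=-J^\top(JJ^\top+\rho^2I)^{-1}H(z),\qquad\tilde x=p(z+h).\tag{4.2}$$
This requires one positive definite linear system of order $n$. The vector $h$ minimizes $\|H(z)+Jh\|^2+\rho^2\|h\|^2$.

**Theorem 4.1.** *Let $x^*\in S$, $z^*=(x^*,F(x^*))$ and $\Delta>0$. Suppose that $\|F'\|\le M$ and that $F'$ is $L$-Lipschitz on $K\cap\mathbb B(x^*,2c\Delta)$. Let $0<\rho\le1/4$ and $T\ge16c^2\sqrt m(1+M)$, and put*
$$\mu=c\Delta,\qquad a=\rho\Delta/T,\qquad b=T\Delta/\rho.$$
*If $\Sigma(z^*)\cap(a,b)=\emptyset$, $Lb\le1$ and $\|z-z^*\|\le\Delta/(8c)$, then*
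$$\delta(\tilde x)\le\rho\Delta\qquad\text{and}\qquad\|(\tilde x,F(\tilde x))-z\|\le\Delta.$$

*Proof.* Put $d=\Delta/(8c)$. Condition (3.1) holds, so (3.2) holds on $\mathbb B(z^*,\Delta)$. By the choice of $T$,
$$\|\Psi(z^*)-z^*\|\le c\sqrt m\,a\le\frac{\rho d}{2(1+M)}.$$
Thus $p$ maps $\mathbb B(z^*,\Delta)$ into $K\cap\mathbb B(x^*,2c\Delta)$, and $\|H(z^*)\|\le\rho d/2$. On $\mathbb B(z^*,\Delta)$ the derivative $H'=F'(p)p'-q'$ is Lipschitz with constant $L_H=Lc^2+(1+M)c/b$. Since $L\le1/b$,
$$L_Hd\le\frac{(c+1+M)\Delta}{8b}=\frac{(c+1+M)\rho}{8T}\le\rho.$$
Consequently
$$\|H(z)+J(z^*-z)\|\le\|H(z^*)\|+\tfrac12L_Hd^2\le\rho d.$$
Comparing $h$ with $z^*-z$ in the least-squares problem gives $\|H(z)+Jh\|^2+\rho^2\|h\|^2\le2\rho^2d^2$. Hence $\|h\|\le2d$, $\|z+h-z^*\|\le3d\le\Delta$, and
$$\|H(z+h)\|\le2\rho d+\tfrac12L_H(2d)^2\le4\rho d\le\rho\Delta.$$
By (4.1) this proves the first assertion. Finally, $(\tilde x,F(\tilde x))=\Psi(z+h)+(0,H(z+h))$. Its distance from $z$ is at most
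$$\|\Psi(z+h)-\Psi(z^*)\|+\|\Psi(z^*)-z^*\|+\|z^*-z\|+4\rho d\le(3c+3)d\le\Delta.\qquad\square$$

## 5. A smoothing algorithm

Write $z^k=(x^k,F(x^k))$ and $\delta_k=\delta(x^k)$. The algorithm maintains a trust radius $\Delta_k$, a desired reduction factor $\sigma_k$, and an estimate $T_k$ of the condition number.

**Algorithm 5.1.**

*Step 1.* Put $\eta=1/(20c)$ and $\gamma=2^{1/(18m)}$. Choose $x^0\in K$ and $T_0\ge1$. Set $\Delta_0=T_0\delta_0$, $\sigma_0=\eta$ and $k=0$.

*Step 2.* If $\delta_k=0$, stop.

*Step 3.* Compute $\tilde x$ from (4.2) with $z=z^k$, $\mu=c\Delta_k$ and $\rho=\rho_k:=\sigma_k/T_k^2$.

*Step 4.* The iteration *succeeds* if $\delta(\tilde x)\le\rho_k\Delta_k$ and $\|(\tilde x,F(\tilde x))-z^k\|\le\Delta_k$. In that case set
$$x^{k+1}=\tilde x,\quad T_{k+1}=T_k,\quad\Delta_{k+1}=T_k^2\delta(\tilde x),\quad\sigma_{k+1}=\sigma_k\Delta_{k+1}/\Delta_k,$$
and go to Step 6.

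*Step 5.* Otherwise the iteration *fails*. Set
$$T_{k+1}=\gamma T_k,\qquad\Delta_{k+1}=\eta\Delta_k,\qquad\sigma_{k+1}=\min\{\eta,\sqrt{\sigma_k}\}.$$
If $\delta_k\le\Delta_{k+1}/T_{k+1}$, set $x^{k+1}=x^k$ (a *null step*). If not, use Procedure A or B below to find $x^{k+1}\in K$ with $\delta_{k+1}\le\Delta_{k+1}/T_{k+1}^2$ (a *restoration*).

*Step 6.* Increase $k$ by one and return to Step 2.

As long as the iterates are defined, induction shows that
$$\sigma_k\le\eta,\qquad\Delta_{k+1}\le\eta\Delta_k,\qquad\delta_k\le\Delta_k/T_k\le\delta_0,\qquad T_k^4\Delta_k\le T_0^5\delta_0.\tag{5.1}$$
A successful iteration satisfies the stronger inequality $\Delta_{k+1}\le\sigma_k\Delta_k$.

Procedure A is the extragradient method [11] with backtracking. Procedure B follows a proximal barrier path of the kind used in [15], starting from a value of the Chen–Harker–Kanzow–Smale smoothing function.

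**Procedure A.** The step size $\alpha$ is initially $1$ and is kept between calls. Start from $v=x^k$. While $\delta(v)>\Delta_{k+1}/T_{k+1}^2$, perform the following step. Halve $\alpha$ as often as needed for $v'=P(v-\alpha F(v))$ to satisfy $\alpha\|F(v')-F(v)\|\le\frac12\|v'-v\|$, and replace $v$ by $v_+=P(v-\alpha F(v'))$. When the loop ends, return $v$.

**Procedure B** (for the CCCP). Put $T=T_k$, $D=\Delta_k/\sqrt T$, $\beta=D^2/\nu$, and
$$F_k(x)=F(x^k)+F'(x^k)(x-x^k),\qquad\Phi_t(x)=\beta^{-1}\big(tF_k(x)+x-x^k\big)+\nabla B(x).$$
Start from $t=1/T$. With $w=x^k-tF(x^k)$, set blockwise
$$x=\sum_i\tfrac12\Big(\lambda_i(w)+\sqrt{\lambda_i(w)^2+8\beta}\Big)\xi_i(w).$$
While $t<T^4$, multiply $t$ by $1+1/(50\sqrt\nu)$ and then replace $x$ by $x-\Phi_t'(x)^{-1}\Phi_t(x)$. Return $x$.

From now on $S\neq\emptyset$. Fix $x^\circ\in S$ and put
$$R=\|x^0-x^\circ\|+2c\Delta_0,\qquad\Omega=K\cap\mathbb B(x^\circ,2R).$$
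Let $M$ be an upper bound for $\|F'\|$ on the compact convex set $\Omega$.

**Assumption 5.1.** The Jacobian $F'$ is $L$-Lipschitz on $\Omega$, and $\operatorname{dist}(x,S)\le\kappa\delta(x)$ for all $x\in\Omega$ with $\delta(x)\le\delta_0$.

The associated condition number is
$$\Gamma:=m\big(80c(1+M)(1+\kappa)\big)^2.\tag{5.2}$$
We consider two settings.

**(A)** $K$ has an $(m,c)$-smoothing, $F$ is pseudomonotone on $K$, and Procedure A is used. Both $x^0\in K$ and $T_0\ge1$ are arbitrary.

**(B)** The problem is a CCCP, with $m=\nu=2r$ and $c=40$. The mapping $F$ is monotone on $K$, Assumption 5.1 holds, $T_0\ge\Gamma$, $LT_0^5\delta_0\le1$, and Procedure B is used.

**Lemma 5.1.** *In setting (A), suppose that $\|x^j-x^\circ\|\le R$ for all $j\le k$. Then a call of Procedure A at iteration $k$ terminates, and none of its steps increases the distance to any solution. For any consecutive points $v_0,\dots,v_I$ of the call,*
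$$\sum_{i<I}\delta(v_i)^2\le22(1+M)^2\operatorname{dist}(v_0,S)^2.\tag{5.3}$$

*Proof.* Let $\hat x\in S$. We use in turn the projection inequality for $v_+$, inequality (2.4) at $v'$, the projection inequality for $v'$, and the step size test:
$$\begin{aligned}\|v_+-\hat x\|^2&\le\|v-\hat x\|^2-\|v-v_+\|^2+2\alpha\langle F(v'),\hat x-v_+\rangle\\&\le\|v-\hat x\|^2-\|v-v_+\|^2+2\alpha\langle F(v'),v'-v_+\rangle\\&\le\|v-\hat x\|^2-\|v-v'\|^2-\|v'-v_+\|^2+2\alpha\langle F(v)-F(v'),v_+-v'\rangle\\&\le\|v-\hat x\|^2-\tfrac34\|v-v'\|^2.\end{aligned}$$
In particular $\|v-x^\circ\|\le R$ throughout this call and all earlier ones.

If $\alpha\le1/(2+2M)$, the identity $x^\circ=P(x^\circ-\alpha F(x^\circ))$ gives $\|v'-x^\circ\|\le(1+\alpha M)R\le2R$. Then $v'\in\Omega$ and the test is passed. Hence $\alpha\ge1/(4+4M)$ at all times. Summing the displayed inequality, with $\hat x$ nearest to $v_0$, and using (2.3) gives (5.3). The target residual is positive, so (5.3) implies termination. □

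**Lemma 5.2.** *In setting (B), suppose that $\|x^k-x^\circ\|\le R$. Then a call of Procedure B at iteration $k$ is well defined and solves at most $180\sqrt\nu\log T_k$ linear systems. Its output $x^{k+1}\in K$ satisfies*
$$\delta_{k+1}\le\Delta_{k+1}/T_{k+1}^2,\qquad\|z^{k+1}-z^k\|\le\Delta_k/(16c).$$

*Proof.* Let $\hat x$ be a solution nearest to $x^k$. By (5.1), Assumption 5.1 and $T\ge\Gamma$,
$$\delta_k\le D,\qquad\|x^k-\hat x\|\le\kappa\Delta_k/T\le D,\qquad LD\le T^{-4}.$$
All points of $K$ within $5D$ of $x^k$ lie in $\Omega$. Since $F$ is monotone on $K$ and $\operatorname{int}K\ne\emptyset$, the affine map $F_k$ is monotone.

Put $Q(x)=\beta^{-1}I+\nabla^2B(x)$. Denote the norm it induces and the dual norm by $\|\cdot\|_x$ and $\|\cdot\|_x^*$. Then $\|g\|_x^*\le\min\{\sqrt\beta\|g\|,|g|_x^*\}$. Call a pair $(t,x)$ *centered* if $0<t\le2T^4$, $x\in\operatorname{int}K$ and $\|\Phi_t(x)\|_x^*\le1/9$.

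*Centered points are close to $x^k$.* For a centered pair put $u=Q(x)^{-1}\Phi_t(x)$ and $y=\beta(-\nabla B(x)+\nabla^2B(x)u)$. Since $\|u\|_x\le1/9$, Lemma 2.1(a),(b) gives
$$tF_k(x)+x-x^k-u=y\in K^*,\qquad\|u\|\le D,\qquad\langle x,y\rangle\le2\beta\nu=2D^2.\tag{5.4}$$
We have $t\|F_k(\hat x)-F(\hat x)\|\le tLD^2/2\le D$ and $\langle F(\hat x),x-\hat x\rangle\ge0$. By monotonicity of $F_k$, it follows that $t\langle F_k(x),x-\hat x\rangle\ge-D\|x-\hat x\|$. Take the inner product of (5.4) with $x-\hat x$ and use $\langle y,\hat x\rangle\ge0$. This yields
$$\|x-\hat x\|^2\le3D\|x-\hat x\|+2D^2.$$
Thus $\|x-\hat x\|\le4D$, and so
$$\|x-x^k\|\le5D.\tag{5.5}$$

*The initial pair is centered.* The initial point satisfies $x+\beta\nabla B(x)=w$, so $\Phi_t(x)=\beta^{-1}tF'(x^k)(x-x^k)$. Its spectral values differ from those of $P(w)$ by at most $\sqrt{2\beta}$, whence $\|x-P(w)\|\le\sqrt{2r\beta}=D$. By (2.3), $\|P(w)-x^k\|\le\delta_k\le D$. Therefore $\|\Phi_t(x)\|^*_x\le2M\sqrt\nu/T\le1/9$.

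*Each step preserves centering.* Let $(t,x)$ be centered with $t<T^4$. Put $\vartheta=1/(50\sqrt\nu)$ and $t'=(1+\vartheta)t$. Then
$$\Phi_{t'}(x)=(1+\vartheta)\Phi_t(x)-\vartheta\big(\beta^{-1}(x-x^k)+\nabla B(x)\big).$$
By (5.5), $\|\Phi_{t'}(x)\|_x^*\le(1+\vartheta)/9+6\vartheta\sqrt\nu\le1/4$. Since $\langle\Phi_{t'}'(x)h,h\rangle\ge\|h\|_x^2$ for all $h$, the Newton step $h$ exists and $|h|_x\le\|h\|_x\le1/4$. Moreover,
$$\Phi_{t'}(x+h)=\nabla B(x+h)-\nabla B(x)-\nabla^2B(x)h.$$
Lemma 2.1(c) shows that $(t',x+h)$ is centered.

*The output.* The number of steps is at most $1+5\ln T/\ln(1+\vartheta)\le180\sqrt\nu\log T$. At termination $t\ge T^4$. Apply (2.2) with $y/t$, and use (5.4) and (5.5):
$$\delta(x)\le\frac{25}2LD^2+\frac{6D}t+\frac{\sqrt2D}{\sqrt t}\le\frac{2D}{T^2}\le\frac{\Delta_k}{40cT^2}\le\frac{\Delta_{k+1}}{T_{k+1}^2}.$$
Here we used $\sqrt T\ge80c(1+M)$ and $\gamma^2\le2$. The same bound on $\sqrt T$ gives $\|z^{k+1}-z^k\|\le5(1+M)D\le\Delta_k/(16c)$. □

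**Theorem 5.1.** *In either setting, Algorithm 5.1 is well defined, all iterates satisfy $\|x^k-x^\circ\|\le R$, and*
$$\|x^{k+1}-\hat x\|\le\|x^k-\hat x\|+\Delta_k\qquad(\hat x\in S).\tag{5.6}$$

*Proof.* We argue by induction on $k$. Inequality (5.6) is clear for a success or a null step. For a restoration it follows from Lemma 5.1 or 5.2. By (5.1), $\sum_j\Delta_j\le2\Delta_0$, so $\|x^{k+1}-x^\circ\|\le\|x^0-x^\circ\|+2\Delta_0\le R$. □

## 6. Global convergence analysis

**Theorem 6.1.** *In either setting, Algorithm 5.1 stops at a solution or generates a sequence that converges to a solution. In setting (A) no error bound is required, and $S$ may be unbounded.*

*Proof.* Suppose the sequence is infinite. It is bounded by Theorem 5.1, and $\delta_k\to0$ by (5.1). Hence it has an accumulation point $x^*\in S$. By (5.6), $\|x^j-x^*\|\le\|x^k-x^*\|+2\Delta_k$ for all $j\ge k$. The right-hand side tends to zero along a subsequence, so $x^j\to x^*$. □

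Below, $x^*$ denotes the limit or the last iterate, and $z^*=(x^*,F(x^*))$.

## 7. Quadratic convergence and complexity

The following lemma shows that, once $T_k$ is large, an iteration can fail only near a scale of $z^*$ or while $\Delta_k$ is still large. The point $z^*$ depends on the run, but the number of its scales is always at most $m$.

**Lemma 7.1.** *In either setting, suppose that $F'$ is $L$-Lipschitz on $\Omega$ and that*
$$\operatorname{dist}(x^k,S)\le\kappa\delta_k\quad\text{for all }k.\tag{7.1}$$
*Put $a_k=\sigma_k\Delta_k/T_k^3$ and $b_k=T_k^3\Delta_k/\sigma_k$. If iteration $k$ fails and $T_k\ge\Gamma$, then*
$$\Sigma(z^*)\cap(a_k,b_k)\ne\emptyset\qquad\text{or}\qquad Lb_k>1.$$

*Proof.* Every failed iteration $j\ge k$ satisfies
$$\|z^{j+1}-z^j\|\le\Delta_j/(16c).$$
This is trivial for a null step and is part of Lemma 5.2 for Procedure B. For Procedure A, Lemma 5.1 gives $\|x^{j+1}-x^j\|\le2\operatorname{dist}(x^j,S)\le2\kappa\Delta_j/T_j$, and $T_j\ge\Gamma\ge32c(1+M)\kappa$.

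Every successful iteration $j$ satisfies $\|z^{j+1}-z^j\|\le\Delta_j$. Because iteration $k$ itself fails,
$$\|z^k-z^*\|\le\frac{\Delta_k}{16c}+\sum_{j>k}\Delta_j\le\Big(\frac1{16c}+\frac\eta{1-\eta}\Big)\Delta_k\le\frac{\Delta_k}{8c}.$$
Also $K\cap\mathbb B(x^*,2c\Delta_k)\subset\Omega$. If both alternatives were false, Theorem 4.1 with $(\Delta,\rho,T)=(\Delta_k,\rho_k,T_k)$ would show that iteration $k$ succeeds. □

**Theorem 7.1.** *Consider setting (B), or setting (A) with $F'$ locally Lipschitz and $\operatorname{dist}(x,S)\le\kappa\delta(x)$ for some $\kappa$ and all $x\in K$ near $x^*$. Then only finitely many iterations fail. If the sequence is infinite, then*
$$\delta_{k+1}=O(\delta_k^2)\qquad\text{and}\qquad\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

*Proof.* We may assume that the sequence is infinite. In setting (A), $F'$ is Lipschitz on the compact set $\Omega$, and (7.1) holds after $\kappa$ is enlarged to cover finitely many initial iterates. In setting (B), (7.1) follows from Assumption 5.1. So Lemma 7.1 applies.

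A success leaves $b_k$ and $T_k$ unchanged. A failure multiplies $T_k$ by $\gamma$ and $b_k$ by at most $\gamma^3\eta<1/2$. Infinitely many failures would give $T_k\to\infty$ and $b_k\to0$. This contradicts Lemma 7.1, since $\Sigma(z^*)$ is a finite set of positive numbers.

For large $k$, therefore, $T_k=T$ and $\sigma_k/\Delta_k=\chi$ are constant, and $\Delta_k=T^2\delta_k$. The inequality $\Delta_{k+1}\le\sigma_k\Delta_k$ becomes $\delta_{k+1}\le\chi T^2\delta_k^2$. By (2.1) and Step 4,
$$\delta_k/3\le\|z^k-z^*\|\le2\Delta_k=2T^2\delta_k,$$
which gives the second estimate. □

**Corollary 7.1.** *Consider a CCCP with one cone, where $F$ is monotone and $F'$ is locally Lipschitz. Suppose that Assumption 7.1 of [18] holds at a solution. Then Algorithm 5.1 with Procedure A terminates or converges Q-quadratically from every $x^0\in K$.*

*Proof.* At zero smoothing parameter and $y=F(x)$, the residual $\|H_1\|$ of [18] equals twice the residual $\delta$ of the scaled problem. The assumption therefore gives $\|x-\hat x\|\le\kappa\delta(x)$ near a solution $\hat x$. Since $S$ is convex, $S=\{\hat x\}$, and Theorem 7.1 applies. □

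Assumption 7.2 of [18] is not used here. The constants in Theorem 7.1 still depend on the scales of $z^*$. Our main theorem removes this dependence and counts iterations from the start.

**Theorem 7.2.** *Consider setting (A) with Assumption 5.1, or setting (B). For $\varepsilon\in(0,1)$ put*
$$N(\varepsilon)=80m\Big(\log(\Gamma T_0)+\log\big(1+\log(1/\varepsilon)\big)\Big)+4\log^+(L\delta_0).$$
*Every iterate with $k>N(\varepsilon)$ satisfies $\delta_k\le\varepsilon\delta_0$. For the CCCP this holds with $m=2r$ and $c=40$, whatever the dimensions of the cones.*

*Proof.* Condition (7.1) holds by (5.1) and Theorem 5.1. Let $N$ be an index with $\delta_N>\varepsilon\delta_0$. We must show that $N\le N(\varepsilon)$. By (5.1), $\Delta_N>\varepsilon\Delta_0$. For $k\le N$ put
$$t_k=\log(\Delta_0/\Delta_k)<\log(1/\varepsilon),\qquad\ell_k=\log(1/\sigma_k)\ge\ell_0=\log(20c)>4.$$
The updates take the form
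$$\begin{aligned}&\text{success:}&&t_{k+1}-t_k\ge\ell_k,&&\ell_{k+1}=\ell_k+(t_{k+1}-t_k);\\&\text{failure:}&&t_{k+1}-t_k=\ell_0,&&\ell_{k+1}=\max\{\ell_0,\ell_k/2\}.\end{aligned}\tag{7.2}$$
In particular $\ell_k\le\ell_0+t_k$, and so
$$\log(\ell_k/\ell_0)\le E:=\log(1+\log(1/\varepsilon)).$$
Let $f$ be the number of failures among iterations $0,\dots,N-1$. A success raises $\log\ell_k$ by at least one, and a failure lowers it by at most one. Therefore
$$N\le2f+E.\tag{7.3}$$

Say that iteration $k$ has *level* $j$ if $2^j\ell_0\le\ell_k<2^{j+1}\ell_0$. At most $E+1$ levels occur. Put $s_j=2^{j-1}\ell_0$. We claim that two failures $k<k'$ of the same level $j$ satisfy
$$t_{k'}-t_k\ge s_j.\tag{7.4}$$
For $j=0$ this is immediate from (7.2). For $j\ge1$ we have $\ell_{k+1}<2^j\ell_0\le\ell_{k'}$. Hence some $i$ with $k<i<k'$ satisfies $\ell_i<2^j\ell_0\le\ell_{i+1}$. Iteration $i$ must be a success, and (7.2) gives $\ell_{i+1}\le2(t_{i+1}-t_i)$. This proves (7.4).

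At most $18m\log\Gamma+1$ failures have $T_k<\Gamma$. To count the others, put
$$W=3\log T_N=3\log T_0+\frac f{6m},\qquad\Lambda=\log^+(L\Delta_0).$$
Consider a failure of level $j$ with $T_k\ge\Gamma$. Since $\ell_k<4s_j$, Lemma 7.1 gives
$$|t_k-\log(\Delta_0/s)|<4s_j+W\ \text{ for some }s\in\Sigma(z^*),\qquad\text{or}\qquad0\le t_k<\Lambda+4s_j+W.$$
By (7.4), the number of such failures is at most
$$m\Big(9+\frac{2W}{s_j}\Big)+5+\frac{\Lambda+W}{s_j}\le14m+\frac{3mW+\Lambda}{s_j}.$$
Now sum over the levels, using $\sum_j1/s_j\le4/\ell_0<1$ and $3mW=9m\log T_0+f/2$. We obtain
$$f\le18m\log\Gamma+1+14m(E+1)+9m\log T_0+\frac f2+\Lambda.$$
Absorb $f/2$ into the left-hand side and apply (7.3). Since $\Lambda\le\log T_0+\log^+(L\delta_0)$,
$$N\le72m\log\Gamma+40m\log T_0+57mE+60m+4\log^+(L\delta_0).$$
As $\log\Gamma>14$, the right-hand side is at most $N(\varepsilon)$. □

It remains to account for the work inside the restorations.

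**Theorem 7.3.** *Under the hypotheses of Theorem 7.2, let $N\le N(\varepsilon)+1$ be the first index with $\delta_N\le\varepsilon\delta_0$.*

(a) *In setting (A), computing $x^N$ takes $N$ linear systems and at most*
$$88\kappa^2(1+M)^2\big(\log T_0+2N\log(80c)\big)$$
*extragradient steps.*

(b) *In setting (B), computing $x^N$ takes $O(N)$ evaluations of $F$ and $F'$ and*
$$O\Big(r^{3/2}\big(\log T_0+\log(1+\log(1/\varepsilon))\big)\Big)$$
*linear systems of order $n$ in total. The implied constants are absolute.*

*Proof.* Let $\mathcal R$ be the set of iterations $k<N$ that contain a restoration. We first show that
$$\sum_{k\in\mathcal R}\log T_k\le\log T_0+N\log(40c).\tag{7.5}$$
For $k\in\mathcal R$, let $j\le k$ be the least index such that iterations $j,\dots,k-1$ are all null steps, and put $i=k-j+1$. The blocks $\{j,\dots,k\}$ for different $k$ are disjoint. If $j=0$, then $T_k\le\gamma^iT_0\le(40c)^iT_0$. If $j\ge1$, iteration $j-1$ was a success or a restoration, so
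$$\frac{\Delta_j}{T_j^2}\ge\delta_j=\delta_k>\frac{\Delta_{k+1}}{T_{k+1}}=\Big(\frac\eta\gamma\Big)^i\frac{\Delta_j}{T_j}.$$
Hence $T_k\le\gamma^iT_j\le(\gamma^2/\eta)^i\le(40c)^i$. Taking logarithms and summing proves (7.5).

(a) Let $v$ be a point of Procedure A with $\delta(v)\le\delta_0$. By (5.3) and Assumption 5.1, within $88\kappa^2(1+M)^2$ steps from $v$ the residual is halved or the call ends. A restoration at iteration $k$ has to reduce the residual by a factor of at most $\gamma^2T_k/\eta\le40cT_k$. It therefore needs at most $\log(80cT_k)$ halvings. Now use (7.5).

(b) By Lemma 5.2 and (7.5), the number of linear systems is at most
$$N+180\sqrt{2r}\,(\log T_0+N\log1600).$$
Here $\Gamma\le T_0$ and $L\delta_0\le1$, so Theorem 7.2 gives the stated bound. Procedure B uses $F$ and $F'$ only at $x^k$, so each iteration needs a bounded number of evaluations. □

With $T_0=1$ in setting (A) and $T_0=\Gamma$ in setting (B), these are statements 2 and 3 of the introduction.

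The set $\Omega$ grows with $T_0$, so we note two situations in which setting (B) is available for a monotone CCCP. First, let $F$ be affine, with an error bound on $\{x\in K;\ \delta(x)\le\delta_0\}$. Then $T_0=\Gamma$ is admissible with no further condition. Second, let $F'$ be Lipschitz and the error bound hold on a ball around a solution $x^\circ$. Take $M,L,\kappa$ from that ball and $T_0=\Gamma$. Then (B) holds for all $x^0\in K$ within a distance of $x^\circ$ that depends only on $r,M,L,\kappa$ and the radius of the ball.

## 8. Examples

The following examples illustrate the hypotheses. No numerical experiments are reported, and the absolute constants above have not been optimized.

**Example 8.1.** Let $K=\mathbb K^n$ with $n\ge3$, let $d=(1,1,0,\dots,0)/\sqrt2$, and set
$$F(x)=(2+\sin x_3)F_0(x),\qquad F_0(x)=x-\langle d,x\rangle d.$$
As a positive multiple of a monotone mapping, $F$ is pseudomonotone. It is not monotone on $K$, because $\partial F_3/\partial x_3=2-\pi<0$ where $x_3=\pi$. For $x\in K$ we have $\langle d,x\rangle\ge0$, so (2.3) gives
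$$\delta(x)\ge\|x-P(x-F_0(x))\|=\operatorname{dist}(x,\mathbb R_+d).$$
Since $F$ vanishes on this ray, $S=\mathbb R_+d$ and $\kappa=1$. No solution is isolated or strictly complementary, and $S$ is unbounded. Theorem 7.1 of [18] does not apply, while Theorems 7.1, 7.2 and 7.3(a) apply from every $x^0\in K$.

**Example 8.2.** Consider a CCCP with $F(x)=Gx+g$, where $\|G\|\le M$ and $\langle Gx,x\rangle\ge\|x\|^2$ for all $x$. Adding the variational inequalities that characterize $x^*$ and $P(x-F(x))$ gives the well-known bound $\|x-x^*\|\le(1+M)\delta(x)$. Setting (B) therefore holds with $L=0$ and $T_0=\Gamma$ for every $x^0\in K$. The total number of linear systems is
$$O\big(r^{3/2}(\log(r(1+M))+\log(1+\log(1/\varepsilon)))\big),$$
uniformly in $n$ and $g$. Every $(x^*,y^*)\in\mathcal C$ is the solution for $g=y^*-Gx^*$, so this family contains solutions with arbitrarily small nonzero spectral values.

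**Example 8.3.** Let $K=\{x\in\mathbb R^3;\ (|x_2|^{5/2}+|x_3|^{5/2})^{2/5}\le x_1\}$, a semialgebraic cone. We have $P(0,2,0)=(1,1,0)$. For small $\tau>0$, the optimality conditions for $x=P(0,2,\tau)$ give $x_3+x_3^{3/2}x_1^{-1/2}=\tau$. Hence $x_3=\tau-(1+o(1))\tau^{3/2}$, and $P$ is not strongly semismooth at $(0,2,0)$. Take $F$ as in Example 8.2, with $x^*=(1,1,0)$ and $y^*=(1,-1,0)$. Theorems 3.3, 7.1 and 7.2 still give quadratic convergence and the doubly logarithmic iteration bound.

## 9. Conclusions

For solvable pseudomonotone CCCPs with a Lipschitz Jacobian and an error bound, we obtained quadratic convergence without uniqueness, strict complementarity or any bound on inverse Newton matrices. The iteration count is global, doubly logarithmic in the accuracy, and independent of the dimension and of the spectral values of the solution. In the monotone setting (B), the total number of linear systems is also only logarithmic in the supplied bound on the condition number. We do not know whether the factors $r$ and $r^{3/2}$ in front of $\log\log(1/\varepsilon)$ can be reduced.

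## References

[1] C. Bao, C. Ding, F. Feng, J. Li: Stratification for nonlinear semidefinite programming. arXiv:2601.08362 (2026).

[2] V. Charisopoulos, D. Davis: A superlinearly convergent subgradient method for sharp semismooth problems. Math. Oper. Res. 49 (2024), 1678–1709.

[3] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).

[4] H. Dan, N. Yamashita, M. Fukushima: A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. Math. Oper. Res. 27 (2002), 743–753.

[5] L. van den Dries, C. Miller: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996), 497–540.

[6] F. Facchinei, J.-S. Pang: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York, 2003.

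[7] A. Fischer: O-minimal $\Lambda^m$-regular stratification. Ann. Pure Appl. Logic 147 (2007), 101–112.

[8] M. Fukushima, Z.-Q. Luo, P. Tseng: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. 12 (2001), 436–460.

[9] S. Hayashi, N. Yamashita, M. Fukushima: A combined smoothing and regularization method for monotone second-order cone complementarity problems. SIAM J. Optim. 15 (2005), 593–615.

[10] B. Kocel-Cynk, W. Pawłucki, A. Valette: Semialgebraic Calderón–Zygmund theorem on regularization of the distance function. arXiv:2403.03135 (2024).

[11] G. M. Korpelevich: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12 (1976), 747–756.

[12] K. Kurdyka, W. Pawłucki: O-minimal version of Whitney's extension theorem. Studia Math. 224 (2014), 81–96.

[13] C.-P. Lee, S. J. Wright: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026).

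[14] X. Liu, S. Liu: A smoothing Levenberg–Marquardt method for the complementarity problem over symmetric cone. Appl. Math. 67 (2022), 49–64.

[15] R. D. C. Monteiro, M. R. Sicre, B. F. Svaiter: A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities. SIAM J. Optim. 25 (2015), 1965–1996.

[16] Yu. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia, 1994.

[17] L. Qi, D. Sun, G. Zhou: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. 87 (2000), 1–35.

[18] J. Tang, Y. Chen: Smoothing functions and algorithm for nonsymmetric circular cone complementarity problems. Appl. Math. 67 (2022), 209–231.

[19] S. A. Vavasis, Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. 74 (1996), 79–120.

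[20] N. Yamashita, M. Fukushima: On the rate of convergence of the Levenberg–Marquardt method. Computing Suppl. 15 (2001), 239–249.

[21] Y. Ye: Combining binary search and Newton's method to compute real roots for a class of real functions. J. Complexity 10 (1994), 271–280.

[22] J. Zhou, J.-S. Chen: Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. 14 (2013), 807–816.
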